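# The Approximate Capacity Region of Synaptic Networks with Linear Uptake and Spillover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synapses that share a neurotransmitter interfere through spillover, and uptake by neurons and glia limits this interference. We determine how much information $n$ such links can carry simultaneously. In our model, concentrations follow the diffusion equation with linear uptake and full memory, and each cleft is well mixed. Each receiver has a freely chosen affinity and observes its receptor occupancy in white Gaussian noise. The links do not cooperate, and any finite molecule budget is allowed. For every geometry and every placement of uptake, we characterize the capacity region by one spectral radius condition on the steady-state crosstalk matrix. The characterization holds up to a factor that depends only on the signal-to-noise ratio of each synapse over its own response time. For comparable synapses, the sum capacity therefore has the order of an electrostatic capacity of the set of clefts. In a cubic tissue with normalized uptake rate $k\le1$, it has order $n^{1/3}+kn$. For small, fast, ensheathed clefts we obtain an explicit region that is asymptotically exact, uniformly in $n$, at rates well below the cleft clearance rate. For identical, evenly distributed synapses in this regime, the capacity per synapse is an explicit function of the slowest decay rate of the extracellular space.

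## I. Introduction

Diffusive molecular communication (DMC) carries messages by molecules in Brownian motion. Chemical synapses are a natural example, and they operate as a dense network in which many links use one messenger and one extracellular space.

Such a network faces two obstacles. A molecule that stays in its own cleft causes inter-symbol interference (ISI). A molecule that escapes may enter another cleft and cause crosstalk. Releasing more molecules everywhere removes neither obstacle, because signal and interference grow together and receptors saturate.

Lotter, Ahmadzadeh, and Schober [1] studied uptake at the presynaptic neuron and at glial cells as the remedy for both. For one cuboid cleft, they derived the channel impulse response (CIR) and bounded its decay rate. Molecules arriving from other synapses are outside their model, and they point to channel capacity as a goal for later work. This leaves open how much information uptake buys, and whether a decay rate measures it.

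Capacities of single receptor channels are studied in [2], [3]. For several links, interference statistics are derived in [4], and rates per unit area for regular layouts in [5]. Capacity bounds for Poisson networks with finite memory appear in [6], and inner bounds for two transmitters and ligand receptors in [7]. Interference alignment using several molecule types is proposed in [8], with ISI neglected. We know of no earlier inner and outer bounds for diffusive networks that match uniformly in the number of links.

The difficulty lies in the converse. In networks with propagation delays, transmitters may be able to time their signals so that every link keeps half of its interference-free rate, however many links there are [9]. A converse has to rule out all such schemes.

This paper proves the following for the model of Section II.

1. In every geometry, the capacity region is described by a spectral radius condition, up to a factor determined by the individual synapses' signal-to-noise ratios and response times (Theorem 1). Independent on-off signaling, with interference treated as noise, attains the inner bound.
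2. For comparable synapses, the sum capacity has the order of an electrostatic capacity. Without uptake in or near the tissue, it grows at most like the *diameter* of the tissue. Linear growth in $n$ at fixed density requires a total uptake proportional to $n$, wherever that uptake is placed (Corollaries 2 and 3).
3. For small, fast, ensheathed clefts, and rates well below the cleft clearance rate, an explicit region is exact up to a factor $1\pm\varepsilon$ (Theorem 2). For identical, evenly distributed synapses, it expresses capacity through a decay rate (Corollary 4).

Several ingredients are classical. Spectral radius conditions describe static power control in radio networks [10], and sparse on-off signaling comes from the theory of capacity per unit cost [11]. Testing a diffusion equation against the reciprocal of a solution is Moser's device [12]; see [13] for related estimates under time averaging. The new step is Proposition 1, which combines that device with a functional of the *origins* of the molecules. It bounds how much of the transmitter in the clefts can be their own, under any release schedule.

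Section II sets up the model. Section III treats arbitrary geometries, Section IV derives scaling laws, and Section V treats ensheathed synapses. Section VI concludes, and the Appendix contains the longer proofs.

## II. System Model

### A. Biological Background

A presynaptic terminal releases neurotransmitter into a narrow cleft, where it activates postsynaptic receptors. Transporters on neurons and glia remove it. The remainder spills into the extracellular space, from which it can reach other clefts or return to its own.

### B. Geometry and Assumptions

We make four assumptions.

- **A1)** Concentrations obey the diffusion equation without flow. Molecule counting noise is neglected.
- **A2)** Uptake is linear and constant in time, and sensing does not deplete the transmitter.
- **A3)** Each of the $n$ clefts is well mixed.
- **A4)** Messages are independent, and there is neither feedback nor cooperation. The codebooks may be designed jointly.

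Two descriptions of the tissue are used. The general results of Sections III and IV hold for both.

*Compartment model.* The tissue is a finite connected graph. It has volumes $V_x>0$, conductances $w_{xy}=w_{yx}\ge0$, and uptake conductances $k_x\ge0$ that are not all zero. Loss to the surroundings is included in $k_x$. The clefts are compartments $1,\dots,n$, and

$$V_x\dot u_x=\sum_y w_{xy}(u_y-u_x)-k_xu_x+f_x(t),\qquad u(0)=0. \tag{1}$$

The release rate $f_x\ge0$ vanishes outside the clefts. The energy form is

$$\mathcal E(\varphi)=\sum_{\{x,y\}}w_{xy}(\varphi_x-\varphi_y)^2+\sum_xk_x\varphi_x^2 .$$

Linear reversible binding as in [1] is covered. A membrane patch of area $A$ with adsorption and desorption coefficients $\kappa_a,\kappa_d$ is a dead-end compartment of volume $A\kappa_a/\kappa_d$ and conductance $A\kappa_a$.

*Continuum model.* The tissue is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^3$. The clefts are nonempty open subsets with disjoint closures. Let $\mathcal V$ consist of the functions $\varphi\in H^1(\Omega)$ that have a constant value $\varphi_i$ on each cleft $i$, and put

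$$\mathcal E(\varphi)=\int_\Omega\big(D|\nabla\varphi|^2+k\varphi^2\big)+\int_{\partial\Omega}\kappa\varphi^2 .$$

Here $D>0$, and the uptake coefficients $k,\kappa\ge0$ are bounded functions, not both zero. The concentration $u(t)\in\mathcal V$ satisfies $u(0)=0$ and

$$\int_\Omega\dot u\,\psi+\mathcal E(u,\psi)=\sum_if_i\psi_i\qquad\text{for all }\psi\in\mathcal V. \tag{2}$$

### C. Impulse Responses

Let $h_{ij}(t)\ge0$ be the concentration in cleft $i$ after a unit release in cleft $j$. Define the steady-state gain $G_{ij}$ and the response time $t_i$ by

$$G_{ij}=\int_0^\infty h_{ij}\,dt,\qquad \int_0^{t_i}h_{ii}\,dt=\frac{G_{ii}}2 .$$

The steady state under unit release in cleft $j$ represents the functional $\varphi\mapsto\varphi_j$ in the inner product $\mathcal E$. Hence $[G_{ij}]$ is the Gram matrix of these functionals. Writing $\varrho$ for the spectral radius, we obtain for every vector $\nu\ge0$

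$$\sum_i\nu_i\varphi_i^2\le\mathcal E(\varphi)\ \text{ for all }\varphi\quad\Longleftrightarrow\quad\varrho\big([G_{ij}\nu_j]\big)\le1. \tag{3}$$

In particular,

$$\varphi_i^2\le G_{ii}\,\mathcal E(\varphi). \tag{4}$$

It suffices to test (3) with bounded $\varphi\ge0$. In the compartment model, $h_{xy}$ and $G_{xy}>0$ are defined for all compartments, and (3) and (4) hold for any list of compartments.

### D. Reception and Capacity Region

Receiver $i$ observes its equilibrium receptor occupancy in noise:

$$dY_i=\theta(u_i/K_i)\,dt+(2S_i)^{-1/2}\,dB_i,\qquad\theta(c)=\frac c{1+c}. \tag{5}$$

The $B_i$ are independent Brownian motions, $K_i>0$ is a dissociation constant, and $S_i>0$ is a signal-to-noise ratio per unit time.

A code of duration $T$ maps a uniform message $W_i$, with $\lceil e^{R_iT}\rceil$ values, to a bounded waveform $f_i\ge0$. Receiver $i$ decodes $W_i$ from $Y_i$. A rate vector $R$ is *achievable* if, for some constants $K_1,\dots,K_n$, there are codes whose error probabilities vanish as $T\to\infty$ and whose codewords uniformly satisfy $\int_0^Tf_i\,dt=O(T)$. The implied constant is arbitrary.

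The *capacity region* $\mathcal C$ is the closure of the set of achievable vectors. Rates are in nats per unit time.

## III. Capacity Region for Arbitrary Geometry

### A. Origin of the Molecules

Fix a sequence of codes. Let $u^j$ be the concentration field due to transmitter $j$ alone. To avoid division by zero, add the constant field $u^0=1/T$, which solves the same equation with a nonnegative source that balances its uptake. Put

$$U=\sum_{j=0}^nu^j,\qquad s^j=u^j/U .$$

Thus $s^j$ is the local fraction of molecules that came from synapse $j$. We write $\langle F\rangle=T^{-1}\int_0^T\mathbb E F\,dt$, where the expectation is over the messages.

**Proposition 1.** For every bounded test function $\varphi\ge0$,

$$\sum_{j=1}^n\big\langle\mathcal E(\varphi s^j)\big\rangle\le9\,\mathcal E(\varphi)+o(1)\qquad(T\to\infty). \tag{6}$$

The error term is uniform over all waveforms within a given molecule budget.

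*Proof:* See Appendix A. ∎

### B. Inner and Outer Bounds

Define

$$\mathcal P=\Big\{R\ge0:\ \varrho\Big(\Big[\frac{G_{ij}}{G_{jj}}\frac{R_j}{S_j}\Big]\Big)\le1\Big\}=\Big\{R\ge0:\ \sum_i\frac{R_i\,\varphi_i^2}{S_iG_{ii}}\le\mathcal E(\varphi)\text{ for all }\varphi\Big\}.$$

**Theorem 1.** In either model of Section II, $\mathcal C\subseteq9\mathcal P$. Conversely, for every $R\in\mathcal P$,

$$\Big(\frac{R_i}{183\,(2+S_it_i)}\Big)_{i=1}^n\in\mathcal C .$$

*Proof:* The inner bound is proved in Appendix B. For the outer bound, let $W_{-i}$ denote the messages other than $W_i$. Fano's inequality and independence give $R_iT\le I(W_i;Y_i\mid W_{-i})+o(T)$.

Two outputs of the form (5), whose deterministic drifts differ by $d(t)$, have relative entropy $S_i\int d^2\,dt$. Take as reference the output whose drift is the conditional mean given $W_{-i}$. This yields

$$R_i\le S_i\big\langle\operatorname{Var}\big(\theta(u_i/K_i)\mid W_{-i}\big)\big\rangle+o(1). \tag{7}$$

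The concentration $u_i-u_i^i$ is determined by $W_{-i}$. For $T\ge1/K_i$,

$$0\le\theta\Big(\frac{u_i}{K_i}\Big)-\theta\Big(\frac{u_i-u^i_i}{K_i}\Big)\le\frac{u_i^i}{K_i+u_i}\le s_i^i .$$

Therefore

$$R_i\le S_i\langle(s_i^i)^2\rangle+o(1). \tag{8}$$

By (4), $\varphi_i^2(s_i^i)^2/G_{ii}\le\mathcal E(\varphi s^i)$. Summing over $i$ and applying (6) gives $R\in9\mathcal P$. ∎

**Remark 1.** The outer bound fails for general nonnegative impulse responses. Following [9], let $u_i(t)=f_i(t)+\sum_{j\ne i}f_j(t-1)$, and let all links transmit only during the intervals $[2\ell,2\ell+1)$, $\ell=0,1,\dots$ All interference then arrives in the other intervals, so the sum rate grows linearly in $n$. Yet all $G_{ij}$ equal $1$, so $\mathcal P$ would impose $\sum_iR_i/S_i\le1$. By Theorem 1, no arrangement of walls, buffers, and transporters gives diffusion this unbounded gain while $S_it_i$ stays bounded.

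### C. Stochastic Receptor Kinetics

The outer bound extends to receptors with random binding and finite kinetics.

**Corollary 1.** Replace (5) by $N_R$ independent two-state receptors per synapse. Each activates at rate $\kappa_0+\kappa_1u_i(t)$, with $\kappa_0>0$, and deactivates at rate $\kappa_d$. Suppose their states are read with period $T_s$, at a uniformly random phase unknown to the transmitters. Then $\mathcal C\subseteq9\mathcal P$ holds with

$$S_i=\frac{4N_R}{p_0T_s},\qquad p_0=\frac{\kappa_0}{\kappa_0+\kappa_d}\Big(1-e^{-(\kappa_0+\kappa_d)T_s}\Big).$$

*Proof:* At a reading time $t$, put $a_\tau=\kappa_1\int_{t-\tau}^tu_i^i$ and $b_\tau=\kappa_1\int_{t-\tau}^t(u_i-u_i^i)$. Given its previous reading, a receptor is inactive with probability $p=\int e^{-a_\tau-b_\tau}\,\omega(d\tau)$. Here $\omega$ has density $\kappa_de^{-(\kappa_0+\kappa_d)\tau}$ on $(0,T_s]$. If the previous state was inactive, it also has an atom $e^{-(\kappa_0+\kappa_d)T_s}$ at $T_s$. Denote this larger measure by $\bar\omega$. Its mass is at most $1$.

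Let $q$ be the same probability with transmitter $i$ silent. Then $1-q\ge p_0$. The binary relative entropy is at most

$$\frac{(q-p)^2}{q(1-q)}\le\frac1{p_0}\int e^{-b_\tau}(1-e^{-a_\tau})^2\,d\bar\omega\le\frac4{p_0}\int\Big(\frac{a_\tau}{1+a_\tau+b_\tau}\Big)^2d\bar\omega .$$

The first step is Cauchy–Schwarz. The second uses $(1-e^{-a})(1+a+b)\le a(2+b)\le2ae^{b/2}$.

Moving averages over windows of length $\tau$ commute with (1) and (2). For large $T$, the last ratio is at most the fraction $s_i^i$ for the averaged waveforms, and Proposition 1 applies to these uniformly in $\tau$. Sum over receptors and readings by the chain rule, and average over the phase. The first reading contributes $O(1)$. This gives (8) with its right side integrated against $\bar\omega$, and the proof ends as before. ∎

## IV. Scaling Laws

Let $C_\Sigma$ be the largest sum rate in $\mathcal C$, and let $C_{\rm sym}$ be the largest rate common to all links. Define

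$$\operatorname{Cap}=\min\{\mathcal E(\varphi):\varphi_1=\dots=\varphi_n=1\},\qquad\mu=\min_\varphi\frac{\mathcal E(\varphi)}{\sum_i\varphi_i^2}.$$

The number $\operatorname{Cap}$ is the electrostatic capacity of the clefts relative to the sinks. Physically, it is the flux that uptake and escape remove when every cleft is held at unit concentration.

**Corollary 2.** Suppose the synapses are comparable, in the sense that $S_i=S$, $G_-\le G_{ii}\le G_+$, and $St_i\le\beta$ for all $i$. With $c_\beta=1/(183(2+\beta))$,

$$c_\beta SG_-\operatorname{Cap}\le C_\Sigma\le9SG_+\operatorname{Cap},\qquad c_\beta SG_-\,\mu\le C_{\rm sym}\le9SG_+\,\mu .$$

The lower bound on $C_\Sigma$ is attainable with any prescribed common value of the $K_i$.

*Proof:* The upper bounds and the lower bound on $C_{\rm sym}$ follow from Theorem 1 and the second form of $\mathcal P$.

By truncation, the minimizer defining $\operatorname{Cap}$ also minimizes $\mathcal E$ subject to $\varphi_i\ge1$. Its Lagrange multipliers give a vector $\nu\ge0$ with $\sum_jG_{ij}\nu_j=1$ and $\sum_j\nu_j=\operatorname{Cap}$. Hence $R_j=SG_{jj}\nu_j$ defines a point of $\mathcal P$. For this point, condition (14) of Appendix B holds with equal $K_i$. ∎

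**Corollary 3.** In the continuum model, let $S_i=S$ and $G_{ii}\le G_+$. Suppose all clefts lie in a ball of radius $l$. Let $\mathcal K=\int k+\int\kappa$ be the total uptake conductance inside the concentric ball of radius $2l$. Then

$$C_\Sigma\le9SG_+\,(8\pi Dl+\mathcal K).$$

*Proof:* Center the balls at the origin, and test with $2l/|x|-1$ truncated to $[0,1]$. ∎

At fixed synapse density, $l$ has order $n^{1/3}$. If $SG_+$ stays bounded, a sum capacity of order $n$ thus requires $\mathcal K$ of order at least $n$.

**Example.** Take compartments $\{-2l,\dots,2l\}^3$ with unit volumes and unit nearest-neighbor conductances. Each site has uptake $k\in[0,1]$, plus one unit for each missing neighbor. The clefts are the $n$ sites of $\{-l,\dots,l\}^3$.

Here $G_{ii}\ge1/7$, and comparison with $\mathbb Z^3$ gives $h_{ii}(t)=O((1+t)^{-3/2})$. So $G_{ii}$ and $t_i$ are bounded by absolute constants. The slowest decay rate is $\lambda_1=k+6\big(1-\cos\frac{\pi}{4l+2}\big)$. A piecewise linear cutoff gives $n\lambda_1\le n\mu\le\operatorname{Cap}=O(l+kl^3)$. Therefore

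$$C_\Sigma\asymp n^{1/3}+kn,\qquad C_{\rm sym}\asymp\lambda_1,$$

with constants that depend only on $S$.

## V. Ensheathed Synapses

### A. Asymptotically Exact Capacity Region

We now work in the compartment model. Suppose each cleft $i$ opens, through a gap of conductance $g_i>0$ in its glial sheath, into a single compartment $x(i)$ that is not a cleft. Put

$$\tau_i=\frac{V_i}{g_i+k_i},\qquad\pi_i=\frac{g_i}{g_i+k_i},\qquad q_i=g_i\pi_i,\qquad w_x=\sum_yw_{xy}.$$

Thus $\tau_i$ is the clearance time of the cleft, and $\pi_i$ is the spillover probability. We call the network *$\delta$-ensheathed* if, for all $i$ and $x$,

$$q_iG_{x(i)x(i)}\le\delta,\qquad\sum_{i:\,x(i)=x}V_i\le\delta V_x,\qquad\tau_i\le\frac{V_{x(i)}}{w_{x(i)}}. \tag{9}$$

In words, molecules seldom return to their own cleft, the clefts have small volume, and each cleft empties at least as fast as the compartment outside it. The rest of the geometry is arbitrary, and the total crosstalk may be arbitrarily strong. For instance, (9) holds for every $l$ if we attach to each site of the lattice above a new cleft with $g_i\le\delta\le1$ and $V_i\le g_i/7$.

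Define $\Gamma:[0,\infty)\to[0,\tfrac14)$ parametrically by

$$m=\frac{3\Delta-1}{(1-\Delta)^2},\qquad\Gamma(m)=\frac{(3\Delta-1)(1+\Delta)}{16},\qquad\tfrac13\le\Delta<1, \tag{10}$$

and put

$$\mathcal M=\big\{m\ge0:\ \varrho\big([G_{x(i)x(j)}\,q_jm_j]\big)\le1\big\},\qquad\mathcal R=\big\{(S_i\Gamma(m_i))_{i=1}^n:\ m\in\mathcal M\big\}.$$

**Theorem 2.** For every $\varepsilon\in(0,1)$ and $\beta<\infty$ there is $\delta=\delta(\varepsilon,\beta)>0$ such that every $\delta$-ensheathed network, of any size, satisfies the following.

1. $\mathcal C\subseteq(1+\varepsilon)\mathcal R$.
2. If $S_i\tau_i\le\beta$ for all $i$, then $\mathcal C$ contains every $R\in(1-\varepsilon)\mathcal R$ that has $R_i\tau_i\le\delta$ for all $i$.

In particular, $(1-\varepsilon)\mathcal R\subseteq\mathcal C\subseteq(1+\varepsilon)\mathcal R$ when $S_i\tau_i\le\min\{\beta,4\delta\}$ for all $i$.

*Proof:* See Appendices C–E. ∎

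**Remark 2.** The codes for part 2 switch the occupancy between about $(1-\Delta)/2$ and $(1+\Delta)/2$, with duty cycle $(3\Delta-1)/(4\Delta)$. Under strong crosstalk, $m\to0$ and $\Gamma(m)\sim m/27$. The asymptotically optimal scheme then uses rare pulses that raise the occupancy from $1/3$ to $2/3$.

### B. Capacity and Decay Rate

**Corollary 4.** In Theorem 2, let the synapses be identical, with parameters $g,k,q,\tau,S$ and $S\tau\le\beta$. Suppose every extracellular compartment carries one cleft per volume $V$. Let $\lambda\ge0$ be the slowest decay rate of the network with the clefts deleted, and put

$$C^*=S\,\Gamma\Big(\frac kg+\frac{V\lambda}q\Big).$$

Then $C_{\rm sym}\le(1+\varepsilon)C^*$. If $C^*\tau\le\delta$, then also $C_{\rm sym}\ge(1-\varepsilon)C^*$.

*Proof:* Given $\varphi_{x(i)}$, the energy is smallest at $\varphi_i=\pi_i\varphi_{x(i)}$. Cleft $i$ then contributes

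$$g_i(\varphi_i-\varphi_{x(i)})^2+k_i\varphi_i^2=(g_i-q_i)\varphi_{x(i)}^2. \tag{11}$$

By (3) and the Rayleigh principle, $(m,\dots,m)\in\mathcal M$ exactly when $qm\le g-q+V\lambda$. Since $(g-q)/q=k/g$, the largest common rate in $\mathcal R$ is $C^*$. ∎

When the argument of $\Gamma$ is small, $C^*\approx\frac S{27}\big(\frac kg+\frac{V\lambda}q\big)$. Uptake inside the cleft thus counts through its ratio to spillover. The extracellular geometry and uptake count only through the decay rate $\lambda$.

## VI. Conclusion

For diffusive networks with saturating receivers and bounded $S_it_i$, steady-state crosstalk determines the capacity region up to a constant factor, whatever the release schedules. For comparable synapses, the total information rate has the order of the flux that uptake and escape can remove. Decay rates, which [1] analyzed for a single cleft, acquire an operational meaning at the level of the tissue.

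Several limitations remain. The constants of Theorem 1 are not optimized, and its gap grows with $S_it_i$. Theorem 2 is asymptotic, and we do not claim that physiological parameters meet the value of $\delta$ given by its proof. For stochastic receptors, only the outer bound is proved. Saturating transporters, counting noise, and cooperation between links are not covered.

## Appendix

### A. Proof of Proposition 1

Let $s=(s^0,\dots,s^n)$. It is a probability vector, so its Euclidean norm satisfies $|s|\le1$.

*Compartment model.* Let $F_x^j\ge0$ be the source of $u^j$, so that $F^0_x=k_x/T$, and let $F_x=\sum_jF_x^j$. From (1),

$$V_x\frac{\dot U_x}{U_x}=\sum_yw_{xy}\Big(\frac{U_y}{U_x}-1\Big)-k_x+\frac{F_x}{U_x}, \tag{12}$$

$$V_x\dot s_x^j=\sum_yw_{xy}\frac{U_y}{U_x}(s_y^j-s_x^j)+\frac{F_x^j-s_x^jF_x}{U_x}.$$

For an edge $\{x,y\}$, put $P=\varphi_x\sqrt{U_y/U_x}$ and $Q=\varphi_y\sqrt{U_x/U_y}$. Note that $PQ=\varphi_x\varphi_y$. Let

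$$\Phi_1=\sum_xV_x\varphi_x^2\log U_x,\qquad\Phi_2=\sum_xV_x\varphi_x^2|s_x|^2 .$$

Since $1/T\le U_x=O(T)$, both are $O(\log T)$. Hence $\langle\dot\Phi_1\rangle$ and $\langle\dot\Phi_2\rangle$ are $o(1)$. By (12),

$$\dot\Phi_1=\sum_{\{x,y\}}w_{xy}(P-Q)^2+\sum_x\varphi_x^2\frac{F_x}{U_x}-\mathcal E(\varphi). \tag{13}$$

The source terms in $\dot\Phi_2$ are at most $2\sum_x\varphi_x^2F_x/U_x$. With $d=s_y-s_x$, an edge contributes to $\dot\Phi_2$ the amount $w_{xy}$ times

$$\begin{aligned}(P^2-Q^2)(s_x+s_y)\cdot d-(P^2+Q^2)|d|^2&\le4(P-Q)^2+\Big(\tfrac14(P+Q)^2-P^2-Q^2\Big)|d|^2\\&\le4(P-Q)^2-\varphi_x\varphi_y|d|^2 .\end{aligned}$$

Averaging $4\dot\Phi_1-\dot\Phi_2$ therefore gives

$$\Big\langle\sum_{\{x,y\}}w_{xy}\varphi_x\varphi_y|s_x-s_y|^2\Big\rangle\le4\mathcal E(\varphi)+o(1).$$

Finally,

$$|\varphi_xs_x-\varphi_ys_y|\le\sqrt{\varphi_x\varphi_y}\,|s_x-s_y|+|\varphi_x-\varphi_y|,\qquad|\varphi_xs_x|\le\varphi_x .$$

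By Minkowski's inequality, the square root of the left side of (6) is at most $2\sqrt{\mathcal E(\varphi)}+\sqrt{\mathcal E(\varphi)}+o(1)$.

*Continuum model.* The fields $u^j$ are nonnegative and belong to $H^1(0,T;L^2)\cap L^2(0,T;\mathcal V)$. Regard $\Psi=\log U-\frac14|s|^2$ as a function of $(u^0,\dots,u^n)$. Then

$$\partial_j\Psi=\frac{1-\frac12(s^j-|s|^2)}U\ge0,\qquad\sum_ju^j\partial_j\Psi=1 .$$

These derivatives are bounded and Lipschitz on the range of the fields, so $\varphi^2\partial_j\Psi\in\mathcal V$. As the sources are nonnegative, (2) gives

$$\frac d{dt}\int_\Omega\varphi^2\Psi\ge-\sum_{j=0}^n\mathcal E(u^j,\varphi^2\partial_j\Psi).$$

The uptake terms on the right sum to $-\int k\varphi^2-\int\kappa\varphi^2$. With $Z=\varphi\nabla\log U-\nabla\varphi$, the chain rule shows that the remaining integrand is $D$ times

$$|Z|^2-\varphi Z\cdot\sum_js^j\nabla s^j+\tfrac12\varphi^2|\nabla s|^2-|\nabla\varphi|^2\ \ge\ \tfrac14\varphi^2|\nabla s|^2-|\nabla\varphi|^2 .$$

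Since $U\ge1/T$ and $\int U=O(T)$, Jensen's inequality gives $\int\varphi^2\Psi=O(\log T)$. Thus $\langle\int D\varphi^2|\nabla s|^2\rangle\le4\mathcal E(\varphi)+o(1)$, and Minkowski's inequality again yields (6). ∎

### B. Inner Bound of Theorem 1

**Lemma 1.** Let each transmitter $i$ use slots of length $T_i$ and independent Bernoulli($p_i$) symbols $X_{i\ell}$, which select one of two constant release rates. Let $Z_{i\ell}$ be the average of $dY_i$ over a fixed subinterval of slot $\ell$. For an affine function $\xi_i$, put

$$\Lambda_i(x,z)=x\,\xi_i(z)-\log\big(1-p_i+p_ie^{\xi_i(z)}\big).$$

If $\liminf_{\ell\to\infty}\mathbb E\Lambda_i(X_{i\ell},Z_{i\ell})\ge I_i\ge0$ for all $i$, then $(I_i/T_i)_i\in\mathcal C$.

*Proof:* Draw all codewords independently, and fix $\gamma>0$. With $L=\lfloor T/T_i\rfloor$, receiver $i$ looks for a unique codeword whose score $\sum_{\ell\le L}\Lambda_i$ is at least $L(I_i-\gamma)$.

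A wrong codeword is independent of $Y_i$, and $\mathbb Ee^{\Lambda_i(X,z)}=1$ for each fixed $z$. By Markov's inequality, it passes with probability at most $e^{-L(I_i-\gamma)}$.

The true score depends on $O(T)$ independent symbols and Gaussian variables. The function $\theta$ is Lipschitz, $\Lambda_i$ is Lipschitz in $z$, and each $h_{ij}$ is integrable. Hence resampling one variable changes the score by $O(1)$ in mean square. The Efron–Stein inequality [14] bounds the variance by half the sum of these mean squares, which is $O(T)$. The true codeword therefore passes with probability tending to $1$. A union bound and $\gamma\to0$ finish the proof. ∎

Put $y_i=R_i/S_i$ and $H=[G_{ij}y_j/G_{jj}]$. Since $\mathcal C$ is closed, we may assume $\varrho(H)<1$. Then $y_i\le1$, and the positive vector $K=(I-H)^{-1}\mathbf 1$ satisfies

$$\sum_j\frac{G_{ij}}{G_{jj}}\,y_jK_j\le K_i. \tag{14}$$

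Take $T_i=2t_i$, $p_i=y_i/9$, and release rates $0$ and $K_i/G_{ii}$. By (14), $\mathbb Eu_i\le K_i/9$ at all times, so the mean occupancy is at most $1/9$. During the second half of an on-slot, $u_i\ge K_i/2$, so the occupancy is at least $1/3$.

Let $Z$ be the output averaged over the second half of a slot. It is the sum of a $[0,1]$-valued variable and independent Gaussian noise of variance $1/(2S_it_i)$. Put $v=\frac14+\frac1{2S_it_i}$. Hoeffding's lemma [14] gives $\mathbb Ee^{a(Z-1/9)}\le e^{a^2v/2}$ for $a\ge0$.

Choose $\xi(z)=\frac2{9v}(z-\frac29)$. Then $\mathbb Ee^{\xi(Z)}\le1$, and Jensen's inequality gives

$$\mathbb E\Lambda_i\ge\mathbb E[X\xi(Z)]\ge\frac{2p_i}{81v}.$$

Lemma 1 yields the rates $4R_i/(729(2+S_it_i))$, and $729/4<183$. ∎

### C. The Function Γ

**Lemma 2.** The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$. In the parametrization (10),

$$\Gamma'=\Big(\frac{1-\Delta}2\Big)^3,\qquad\frac14-\Gamma\le\frac{1-\Delta}2. \tag{15}$$

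For every constant $b>0$ and every integrable random variable $Z\ge0$,

$$\operatorname{Var}\theta\big(b(1+Z)\big)\le\Gamma(\mathbb EZ).$$

*Proof:* We have $dm/d\Delta=(3\Delta+1)/(1-\Delta)^3$, $d\Gamma/d\Delta=(3\Delta+1)/8$, and $\frac14-\Gamma=(1-\Delta)(5+3\Delta)/16$. These give (15), monotonicity, and concavity.

Put $\theta_0=\theta(b)$ and $X=\theta(b(1+Z))-\theta_0\in[0,1)$. Then

$$Z=\frac X{\theta_0(1-\theta_0-X)}\ge\frac{4X}{(1-X)^2}.$$

Let $\Delta$ correspond to $m=\mathbb EZ$. It follows that

$$X^2-\Gamma'(m)Z\le X\Big[X-\frac{(1-\Delta)^3}{2(1-X)^2}\Big]\le\frac{3\Delta-1}2\,X,$$

because the bracket is concave in $X$ and maximal at $X=\Delta$. Hence

$$\operatorname{Var}X-\Gamma'(m)m\le\frac{3\Delta-1}2\,\mathbb EX-(\mathbb EX)^2\le\frac{(3\Delta-1)^2}{16}=\Gamma(m)-\Gamma'(m)m.\qquad∎$$

### D. Outer Bound of Theorem 2

We keep the notation of Appendix A and write $\|F\|=\langle F^2\rangle^{1/2}$. By (3) and (11), a vector $m\ge0$ lies in $\mathcal M$ exactly when

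$$\sum_iq_im_i\varphi_{x(i)}^2\le\mathcal E(\varphi)$$

for all $\varphi\ge0$ with $\varphi_i=\pi_i\varphi_{x(i)}$. In particular, $\mathcal M$ is convex. Fix such a $\varphi$.

For synapse $i$, write $x=x(i)$. Let $b_i$ be the part of $U_i$ that entered from outside:

$$\tau_i\dot b_i=\pi_iU_x-b_i,\qquad b_i(0)=\pi_i/T .$$

Then $U_i\ge b_i\ge\pi_i/T$. Let $\sigma_ib_i$ be the part of $b_i$ that is driven by $u_x^i$, with initial value zero. It consists of molecules returning to their own cleft. Put

$$r_i=\frac{\pi_iU_x}{b_i},\qquad z_i=\frac{U_i-b_i}{\pi_iU_x},\qquad\gamma_i=\frac{r_i-1}{r_i+1},\qquad\chi_i=\frac{(r_i-1)^2}{r_i+1}.$$

Thus $U_i=b_i(1+r_iz_i)$ and $|\log r_i|=O(\log T)$. Both $\gamma_i^2$ and $(1-\sqrt{r_i})^2$ are at most $\chi_i$.

*Step 1: the mean relative signals are constrained by $\mathcal M$.* Multiply (12) by $\varphi_x^2$ and sum over the compartments that are not clefts. An edge between two such compartments contributes at least $-w_{xy}(\varphi_x-\varphi_y)^2$. Cleft $i$ contributes $\varphi_{x(i)}^2[q_i(z_i+1/r_i)-g_i]$. With (11), averaging gives

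$$\sum_iq_i\varphi_{x(i)}^2\langle z_i+1/r_i-1\rangle\le\mathcal E(\varphi)+o(1).$$

Now $1/r_i-1\ge1-r_i=-\tau_i\dot b_i/b_i$, and the last expression has average $o(1)$. Hence

$$\sum_iq_i\varphi_{x(i)}^2\langle z_i\rangle\le\mathcal E(\varphi)+o(1). \tag{16}$$

*Step 2: the background varies slowly.* We have

$$\tau_i\frac d{dt}\log\frac{(1+r_i)^2}{r_i}=\tau_i\gamma_i\frac{\dot U_x}{U_x}-\chi_i,$$

so $\langle\chi_i\rangle=\tau_i\langle\gamma_i\dot U_x/U_x\rangle+o(1)$.

For each edge, put $d_{xy}=|P-Q|+|\varphi_x-\varphi_y|$. The number $\sqrt{PQ}=\sqrt{\varphi_x\varphi_y}$ lies between $P$ and $Q$, and also between $\varphi_x$ and $\varphi_y$. So $P\le\varphi_x+d_{xy}$, and

$$\varphi_x^2\Big|\frac{U_y}{U_x}-1\Big|=\big|P(P-Q)+\varphi_x(\varphi_y-\varphi_x)\big|\le d_{xy}^2+\varphi_xd_{xy}.$$

Let $H_x=\sum_yw_{xy}d_{xy}^2+k_x\varphi_x^2$. By (13), $\sum_x\langle H_x\rangle\le8\mathcal E(\varphi)+o(1)$.

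Outside the clefts, $0\le F_x/U_x\le k_x$. Therefore (12) and Cauchy–Schwarz give

$$V_x\varphi_x^2\,|\dot U_x/U_x|\le H_x+\varphi_x\sqrt{w_xH_x}.$$

Using $|\gamma_i|\le1$ and $\gamma_i^2\le\chi_i$, we obtain

$$\varphi_x^2\langle\chi_i\rangle\le\frac{\tau_i}{V_x}\langle H_x\rangle+\frac12\varphi_x^2\langle\chi_i\rangle+\frac{\tau_i^2w_x}{2V_x^2}\langle H_x\rangle+o(1).$$

The third condition in (9) now gives $\varphi_x^2\langle\chi_i\rangle\le3\tau_i\langle H_x\rangle/V_x+o(1)$. Since $q_i\tau_i\le V_i$, the second condition gives

$$\sum_iq_i\varphi_{x(i)}^2\langle\chi_i\rangle\le24\,\delta\,\mathcal E(\varphi)+o(1). \tag{17}$$

*Step 3: returning molecules matter little.* Direct differentiation gives $\tau_i\dot\sigma_i=r_i(s_x^i-\sigma_i)$. Hence $\tau_i\frac d{dt}\sigma_i^2\le r_i\big((s_x^i)^2-\sigma_i^2\big)$, and so $\|\sqrt{r_i}\,\sigma_i\|\le\|\sqrt{r_i}\,s_x^i\|+o(1)$. Both fractions lie in $[0,1]$, and $|1-\sqrt{r_i}|\le\sqrt{\chi_i}$. Thus

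$$\|\sigma_i\|+\|\gamma_i\|\le E_i+o(1),\qquad E_i:=\|s_{x(i)}^i\|+3\langle\chi_i\rangle^{1/2}.$$

By (4), (6), and the first condition in (9),

$$\sum_iq_i\varphi_{x(i)}^2\|s_{x(i)}^i\|^2\le9\,\delta\,\mathcal E(\varphi)+o(1).$$

Since $3+3\sqrt{24}<18$, this bound, (17), and Minkowski's inequality give

$$\sum_iq_i\varphi_{x(i)}^2E_i^2\le324\,\delta\,\mathcal E(\varphi)+o(1). \tag{18}$$

*Step 4: information.* The quantity $J_i=(1-\sigma_i)b_i>0$ is determined by $W_{-i}$. For $a,c>0$, we have $|\theta(ac)-\theta(c)|\le|a-1|/(a+1)$. The ratio $(1+r_iz_i)/(1+z_i)$ lies between $1$ and $r_i$. Therefore

$$\big|\theta(u_i/K_i)-\theta\big(J_i(1+z_i)/K_i\big)\big|\le|\gamma_i|+\sigma_i+\frac1{TK_i}.$$

Insert this into (7), apply Lemma 2 conditionally on $W_{-i}$, and use the concavity of $\Gamma$. The result is

$$\sqrt{R_i/S_i}\le\sqrt{\Gamma(\langle z_i\rangle)}+E_i+o(1).$$

The quantities $\langle z_i\rangle$ and $E_i^2$ do not depend on $\varphi$, and they are bounded by (16) and (18). Along a subsequence they converge to vectors $m\in\mathcal M$ and $e\in324\delta\mathcal M$. Hence, for every $\eta\in(0,1)$,

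$$(1-\eta)R_i/S_i\le\Gamma(m_i)+e_i/\eta .$$

Put $m_i'=m_i+64e_i/\eta^4$. We claim that $(1-\eta)R_i/S_i\le\Gamma(m_i')$. Suppose not. Since $R_i/S_i\le1/4$ by (7), we would have $\Gamma<(1-\eta)/4$ on $[m_i,m_i']$. Then (15) gives $\Gamma'\ge(\eta/4)^3$ there, so $\Gamma(m_i')\ge\Gamma(m_i)+e_i/\eta$, a contradiction.

Finally, $m'\in(1+(12/\eta)^4\delta)\mathcal M$, and $\Gamma(am)\le a\Gamma(m)$ for $a\ge1$. Therefore

$$\mathcal C\subseteq\frac{1+(12/\eta)^4\delta}{1-\eta}\,\mathcal R .$$

Choosing $\eta=\delta^{1/5}$ makes the factor $1+O(\delta^{1/5})$, with an absolute implied constant. ∎

### E. Inner Bound of Theorem 2

*Parameters.* Let $R$ be as in part 2, and define $m_i$ by $(1-\varepsilon/2)S_i\Gamma(m_i)=R_i$. Then $m\in\mathcal M$ and $\Gamma(m_i)\le(1-\varepsilon/2)/4$. Let $\Delta_i$ correspond to $m_i$ in (10), and put

$$p_i=\frac{3\Delta_i-1}{4\Delta_i}<\frac12,\qquad z_i=\frac{4\Delta_i}{(1-\Delta_i)^2}.$$

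Then $p_iz_i=m_i$ and $p_i(1-p_i)\Delta_i^2=\Gamma(m_i)$. By (15), $z_i\le\bar z:=64/\varepsilon^2$. Set $N=144\bar z/\varepsilon$.

By continuity, there is $\alpha\ge0$ such that $[G_{x(i)x(j)}q_j\tilde m_j]$ has spectral radius $1$, where $\tilde m_j=\alpha+(1+\alpha)m_j$. Let $v$ be a nonnegative eigenvector for the eigenvalue $1$. It is strictly positive because all $G_{xy}>0$.

Transmitter $j$ uses slots of length $N\tau_j$, Bernoulli($p_j$) symbols, and the release rate

$$f_j=g_jv_j\big[\alpha+(1+\alpha)z_jX_{j\ell}\big].$$

The mean field increases to a steady state $\bar u$. Since $G_{x(i),j}=\pi_jG_{x(i)x(j)}$, we have $\bar u_{x(i)}=v_i$. Put

$$c_i=(1+\alpha)\pi_iv_i,\qquad K_i=c_i\,\frac{1+\Delta_i}{1-\Delta_i}\ge c_i .$$

The target concentration $c_i(1+z_iX)$ then produces the occupancy $(1-\Delta_i)/2+\Delta_iX$.

*Fluctuations of the background.* Write $u_i=a_i+b_i$, where

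$$\tau_i\dot a_i=\frac{f_i}{g_i+k_i}-a_i,\qquad\tau_i\dot b_i=\pi_iu_{x(i)}-b_i,$$

with zero initial values. After subtracting the $a_j$, the field solves (1) with sources $g_ja_j$ at $x(j)$. Through this source, one symbol of transmitter $j$ injects the amount

$$q_j\tau_jN(1+\alpha)z_jv_j\le(1+\alpha)\bar zN\delta\,V_{x(j)}\bar u_{x(j)} .$$

As $\bar u$ is a supersolution, the comparison principle gives $h_{yx}(t)\le\bar u_y/(V_x\bar u_x)$. So any one symbol contributes at most $\bar zN\delta\,c_i$ to $b_i(t)$. These contributions are independent and nonnegative, and $\mathbb Eb_i(t)$ increases to $\pi_iv_i\le c_i$. Therefore

$$\operatorname{Var}b_i(t)\le\bar zN\delta\,c_i^2 .$$

*The channel in one slot.* Drop the index $i$. The output averaged over slot $\ell$ is

$$Z=\frac{1-\Delta}2+\Delta X_\ell+\eta+\zeta,$$

where $\eta$ is the occupancy error and $\zeta$ is independent Gaussian noise of variance $1/(2SN\tau)$.

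Let $\tilde X$ be the symbol waveform filtered by $\tau^{-1}e^{-t/\tau}$. Up to a vanishing transient,

$$u-c(1+zX_\ell)=(b-\pi v)+cz(\tilde X-X_\ell).$$

Within the slot, $|\tilde X-X_\ell|$ decays exponentially with time constant $\tau$. Its initial value is at most $1$ and has mean at most $2p$. Put $\omega=\sqrt{\bar zN\delta}+\bar zN\delta$. Up to terms that vanish as $\ell\to\infty$,

$$\mathbb E\big[|\eta|\,\big|\,X_\ell=1\big]\le\frac{\bar z}N+\omega,\qquad\mathbb E|\eta|\le\frac{2p\bar z}N+\omega. \tag{19}$$

*The rate.* Let $A=2SN\tau\Delta^2\le2N\beta$, and use $\xi(Z)=\frac A\Delta(Z-\frac12)$ in Lemma 1.

If $\eta$ were zero, $\mathbb E\Lambda$ would be the mutual information $I_0$ of a Bernoulli($p$) input in Gaussian noise at signal-to-noise ratio $A$. The derivative of this information in the signal-to-noise ratio is half the minimum mean-square error [15]. In terms of the two conditional output densities $\phi_0,\phi_1$, that error equals

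$$p-p^2\int\frac{\phi_1^2}{(1-p)\phi_0+p\phi_1}.$$

By convexity of the reciprocal, it is at least $p-p^2e^A$ at every ratio up to $A$. Thus $I_0\ge\frac{Ap}2(1-pe^A)$.

To include $\eta$, note that $|\partial\Lambda/\partial\xi|\le X+2pe^\xi$. Between the target and the actual output, the noiseless part stays in $[0,1]$. Since $\Delta\ge1/3$, we have $\xi\le3A/2+A\zeta/\Delta$ there, and $\mathbb Ee^{A\zeta/\Delta}=e^{A/2}$. It follows that

$$|\mathbb E\Lambda-I_0|\le3Ap\Big(\mathbb E\big[|\eta|\,\big|\,X_\ell=1\big]+2e^{2A}\,\mathbb E|\eta|\Big). \tag{20}$$

We have $\frac12Ap(1-p)=N\tau S\Gamma(m)$. The hypothesis $R\tau\le\delta$ therefore gives $Ap\le8N\delta$, and hence $pe^{2A}\le p+16N\delta e^{4N\beta}$. Combining this with (19) and (20) yields

$$\liminf_{\ell\to\infty}\mathbb E\Lambda\ge\frac{Ap}2\Big(1-p-\frac{18\bar z}N-\omega'\Big),$$

where $\omega'$ depends only on $\varepsilon,\beta,\delta$ and tends to $0$ with $\delta$.

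Choose $\delta$ so that $\omega'\le\varepsilon/8$. Since $18\bar z/N=\varepsilon/8$ and $p<1/2$, the right side is at least

$$\Big(1-\frac\varepsilon2\Big)\frac{Ap(1-p)}2=N\tau R .$$

This holds for every link, so Lemma 1 shows that the rate vector lies in $\mathcal C$. ∎

## References

[1] S. Lotter, A. Ahmadzadeh, and R. Schober, "Synaptic channel modeling for DMC: Neurotransmitter uptake and spillover in the tripartite synapse," arXiv:2005.09108, 2020.

[2] P. J. Thomas and A. W. Eckford, "Capacity of a simple intercellular signal transduction channel," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[3] E. Goldfein and S. Marzen, "Predictions for and lack of maximal information transmission in the neuromuscular junction," arXiv:2606.12712, 2026.

[4] M. Pierobon and I. F. Akyildiz, "A statistical–physical model of interference in diffusion-based molecular nanonetworks," *IEEE Trans. Commun.*, vol. 62, no. 6, 2014.

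[5] L. Brand, S. Lotter, V. Jamali, R. Schober, and M. Schäfer, "Area rate efficiency in multi-link molecular communications," arXiv:2111.05175, 2021.

[6] H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion based molecular communication networks over LTI-Poisson channels," arXiv:1410.3988, 2014.

[7] G. Aminian, M. Farahnak-Ghazani, M. Mirmohseni, M. Nasiri-Kenari, and F. Fekri, "On the capacity of point-to-point and multiple-access molecular communications with ligand-receptors," arXiv:1509.05877, 2015.

[8] M. Farahnak-Ghazani, M. Mirmohseni, and M. Nasiri-Kenari, "Interference alignment using reaction in molecular interference channels," arXiv:2101.10745, 2021.

[9] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[10] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Veh. Technol.*, vol. 41, no. 1, 1992.

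[11] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[12] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, 1964.

[13] V. Hutson, W. Shen, and G. T. Vickers, "Estimates for the principal spectrum point for certain time-dependent parabolic operators," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.
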